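# Fast Regret Rates Survive Almost Every Budget in Constrained Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits under hard budget constraints, with arbitrary contexts, several resources, and random costs of unknown mean. Without budgets, many learners have logarithmic or otherwise fast instance-dependent regret. With budgets, rates below $\sqrt T$ have been obtained only in particular models, by algorithms designed for them. We show that fast rates transfer in general. Our algorithm, Adaptive Price-and-Replay (APR), uses an unconstrained stochastic learner as a black box. For every instance, and every budget ratio outside a set of Lebesgue measure zero, its regret is at most $O(\log^3T)$ times the regret of that learner near the optimal dual price, plus a polylogarithmic term. At the remaining budgets one more term appears. When costs are noisy, this term is, up to logarithms, the amount by which the oracle itself falls short of the linear programming bound. As consequences, we obtain polylogarithmic regret for linear models under margin and diversity conditions, and for tabular episodic control with hard budgets.

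## 1 Introduction

In a contextual bandit, an agent repeatedly sees a context, takes an action, and observes the reward of that action only. Worst-case regret is at least of order $\sqrt T$, but a fixed instance is often much easier. A gap between actions gives logarithmic regret [2]. With continuous contexts, a margin condition gives logarithmic or polylogarithmic regret in linear models [3, 4], and improved rates in nonparametric models [5, 6].

In clinical trials, advertising and crowdsourcing, actions also consume limited resources [7]. Wu, Srikant, Liu and Jiang [1] showed that logarithmic regret can survive such a constraint. They assume finitely many contexts, known fixed costs, and one budget. Their regret is $O(\log T)$ except at finitely many *boundary* values of the budget ratio. They attribute this to a decoupling of learning from budget management, and suggest that it may extend to the general problem of [8], which has infinitely many contexts, random costs, and several budgets.

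Later work has obtained either generality or fast rates. Efficient algorithms with $\tilde O(\sqrt T)$ regret exist for policy classes [9], linear models [10], and regression oracles [11, 12]. The reduction of [13] accepts any adversarial bandit algorithm, but its bound contains a $\sqrt T$ term however easy the instance is.

Logarithmic bounds are known without contexts under non-degeneracy conditions [14, 15, 16], and for finitely many request types with known costs [17]. They are also known for finite models with known outcome functions and a unique non-degenerate optimum [18]. Ma, Xia and Jiang [19] obtain polylogarithmic regret in a sparse linear model under margin and diversity conditions, with an algorithm built for that model. For general function classes, Ben Yahmed [20] obtains logarithmic regret when the benchmark linear program is non-degenerate, but allows constraint violation $\tilde O(\sqrt T)$.

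In this paper, we prove the decoupling for the general problem with hard budgets. A price vector $w$ defines an unconstrained problem, in which the payoff is the reward minus $w\cdot$cost. Given a learner for these problems, our algorithm satisfies, on each fixed instance,

$$
\text{regret}\ \le\ \operatorname{polylog}(T)\times\big(1+\text{learning term}+\text{planning term}\big).
$$

The learning term is the learner's regret at prices near the optimal dual price. The planning term depends only on the value function of the linear relaxation, and it is bounded at almost every budget. We assume neither a unique optimal policy nor curvature of the dual. When costs are noisy, the planning term is also necessary against the linear programming benchmark, even for an agent who knows the instance. To our knowledge, this is the first reduction from constrained to unconstrained bandits that preserves rates below $\sqrt T$.

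There are two obstacles. First, a stochastic learner must be restarted whenever its price changes, so the price can change only rarely. Yet a slightly wrong price may spend the budget at a very wrong rate. We give a rule that uses $O(d\log T)$ prices for $d$ resources. It guarantees that the history becomes balanced once its rounds are reweighted by factors in $[1,2]$, and we realize these weights by replaying past policies.

Second, observed costs fluctuate by $\sqrt T$. We show that this noise enters the regret only when multiplied by the error in the price. The growth of the dual function then absorbs it.

Several ingredients have precedents. Querying the centroid of a log-concave measure appears in convex optimization [21] and contextual search [22]. Weighting past queries in hindsight is the idea behind accuracy certificates [23]; here the weights must also be nearly uniform. The conic lifting is from [24], and we re-solve on the remaining budget as in [1, 25].

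Section 3 studies the planning term, and Section 4 presents the algorithm and the main theorem. Sections 5 and 6 give applications. Full proofs are in the appendices.

## 2 System Model

Contexts $X_1,X_2,\dots$ are i.i.d. from an unknown distribution on an arbitrary space. A *policy* maps contexts to actions. In round $t$, the agent selects a policy $\pi_t$ from a class $\Pi$, using its history and private randomness. It then observes the context, a reward $Y_t\in[0,1]$, and a cost vector $Z_t\in[0,1]^d$.

Given the past and $\pi_t=\pi$, the law of the round's observations depends only on $\pi$. This is the only property we use, so a round may also be an episode of a Markov decision process (MDP). The mean reward $u(\pi)$ and mean cost $c(\pi)$ are unknown. The class $\Pi$ contains an idle policy with zero reward and zero cost.

The horizon $T$ and the budget $B=\rho T$ are known, where $\rho\in(0,1]^d$ is fixed. Let $\rho_0=\min_i\rho_i$. An algorithm is *feasible* if $\sum_{t\le T}Z_t\le B$ coordinatewise almost surely. Let $U_{\rm Alg}(T,B)$ be its expected total reward. The *oracle* value $U^*(T,B)$ is the supremum of this quantity over feasible algorithms that know the instance. The regret is

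$$
R_{\rm Alg}(T,B)=U^*(T,B)-U_{\rm Alg}(T,B).
$$

As in [1], the instance and $\rho$ are fixed while $T\to\infty$, and constants may depend on both. The notation $\tilde O$ also hides powers of $\log T$.

## 3 Approximations of the Oracle

### 3.1 Upper Bound: Static Linear Programming

For a price $w\in\mathbb R_+^d$, define

$$
h(w)=\sup_{\pi\in\Pi}\{u(\pi)-w\cdot c(\pi)\},\qquad \Delta_w(\pi)=h(w)-u(\pi)+w\cdot c(\pi).
$$

Thus $0\le h\le1$, and $\Delta_w(\pi)\in[0,1+\|w\|_1]$ is the suboptimality of $\pi$ in the unconstrained problem with price $w$. The value of the linear relaxation with average budget $q\in\mathbb R_+^d$ is, in dual form,

$$
v(q)=\inf_{w\ge0}\{h(w)+w\cdot q\}.
$$

The function $v$ is concave with values in $[0,1]$. At $q=\rho$ the infimum is attained, and every minimizer has $\ell_1$ norm at most $1/\rho_0$. Fix a minimizer $\lambda^*$ and put

$$
\gamma(w)=h(w)+w\cdot\rho-v(\rho)\ \ge0 .
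$$

**Lemma 1.** *For any algorithm, feasible or not, and any $n$,*

$$
nv(\rho)-\mathbb E\sum_{t\le n}Y_t=\mathbb E\Big[\sum_{t\le n}\Delta_{\lambda^*}(\pi_t)+\lambda^*\cdot\Big(n\rho-\sum_{t\le n}Z_t\Big)\Big].\tag{1}
$$

*In particular, $U^*(T,B)\le Tv(\rho)$.*

### 3.2 Boundary Cases and the Shortfall of the Oracle

Over $n$ rounds, the average cost fluctuates on the scale $1/\sqrt n$. We measure the nonlinearity of $v$ on this scale. For $0\le s\le\rho_0$, let

$$
\omega(s)=\sup_{\|\delta\|_\infty\le s}\{v(\rho)+\lambda^*\cdot\delta-v(\rho+\delta)\},\qquad P(T)=\sup_{n\in[1,T]}n\,\omega(\rho_0/\sqrt n).
$$

We call $P(T)$ the *planning term*. We call $\rho$ *non-boundary* if $\omega(s)=O(s^2)$ as $s\to0$. In the model of [1], $v$ is piecewise linear, so the boundary cases are its kinks, as they are there.

**Lemma 2.** *For every instance, Lebesgue-almost every $\rho$ is non-boundary. At such $\rho$, $v$ is differentiable and $P(T)=O(1)$. At every $\rho$, we have $P(T)\le2\sqrt T$ and*

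$$
\omega(s)=\sup_{w\ge0}\{s\|w-\lambda^*\|_1-\gamma(w)\}.\tag{2}
$$

Let $G(T)=\max_{n\le T}\{nv(\rho)-U^*(n,n\rho)\}$ be the largest shortfall of the oracle over horizons up to $T$. We say that *costs are noisy* if, for some $\eta>0$, every policy with $\Delta_{\lambda^*}(\pi)\le\eta$ has cost covariance at least $\eta I$.

**Theorem 1.** *If costs are noisy, then $P(T)=O(1+G(T))$.*

Conversely, Theorem 2 below gives $G(T)=\tilde O(1+P(T))$ when it is applied to a learner that knows the instance. So with noisy costs, $1+P$ and $1+G$ agree up to logarithms at every budget.

***Sketch of Proof:*** In the direction $w-\lambda^*$, the cumulative cost has noise of order $\|w-\lambda^*\|_1\sqrt n$. A feasible algorithm must either offset this noise or leave budget unused. By (1), all but $n\gamma(w)$ of it is paid as shortfall, and (2) gives the claim. See Appendix B.

## 4 APR Algorithm for Constrained Contextual Bandits

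### 4.1 Unconstrained Learners: Notation and Assumption

A *learner* is a family of algorithms $\mathcal L(w,n)$, which may also depend on $T$. The algorithm $\mathcal L(w,n)$ plays policies from $\Pi$ for $n$ rounds, at the fixed price $w$ and without any budget. For such a run, let

$$
S_w(n)=\sum_{t\le n}\Delta_w(\pi_t),\qquad S^*_w(n)=\sum_{t\le n}\Delta_{\lambda^*}(\pi_t).
$$

The agent needs to know only a crude sublinear bound.

**Assumption 1.** There are a known $\beta\in[1/2,1)$ and a known $A\ge1$, with $A=\tilde O(1)$, such that $\mathbb E S_w(n)\le A(1+\|w\|_1)n^\beta$ for all $w\ge0$ and $n\le T$.

Let $\Lambda^*=\prod_i[\partial_i^+v(\rho),\partial_i^-v(\rho)]$ be the box formed by the right and left partial derivatives of $v$. It equals $\{\lambda^*\}$ in non-boundary cases. Fix any neighborhood $\mathcal N$ of $\Lambda^*$ in $\mathbb R^d_+$, however small. It is used only in the analysis. Define

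$$
R^{\rm(m)}(T)=\sup_{w\in\mathcal N,\ n\le T}\mathbb E S_w(n),
$$

$$
R^{\rm(g)}(T)=\sup_{w\in\mathcal N,\ n\le T}\mathbb E\Big[S^*_w(n)+\big(S_w(n)-A(1+\|w\|_1)\sqrt n\big)^+\Big].
$$

The *learning term* is $R_{\mathcal L}(T)=\min\{R^{\rm(m)}(T),R^{\rm(g)}(T)\}$.

The quantity $R^{\rm(m)}$ is ordinary instance-dependent regret, and suits margin conditions. The quantity $R^{\rm(g)}$ suits gap conditions. In discrete problems, several policies typically tie at $\lambda^*$, so $R^{\rm(m)}$ can have order $\sqrt T$. The definition of $R^{\rm(g)}$ does not charge a $\sqrt n$-regret learner for confusing these tied policies.

### 4.2 Price-and-Replay

We use the following parameters, all polylogarithmic in $T$:

$$
L=\log T,\qquad W=dL,\qquad M=\lceil3001(1+(d+1)L)\rceil,\qquad \ell=16AWML .
$$

Let $\Lambda_0=[0,L]^d$, and let $\Lambda\subseteq\Lambda_0$ be a box with nonempty interior.

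**Pricing Rule:** The rule receives a vector $z_t\in[-2,2]^d$ after each round, and divides time into phases. Let

$$
\mathcal K=\{(s\lambda,s):\lambda\in\Lambda,\ 0\le s\le1\},\qquad \phi(x)=\max\{x,2x\}.
$$

At the start of phase $k$, let $\mu_k$ be the probability measure on $\mathcal K$ with density proportional to $\exp(-\sum_{k'<k}\phi(f_{k'}))$. Writing points of $\mathcal K$ as $(y,s)$, set

$$
w_k=\frac{\mathbb E_{\mu_k}y}{\mathbb E_{\mu_k}s}\in\Lambda,\qquad f_k(y,s)=\frac{(sw_k-y)\cdot g_k}{400W}.
$$

Here $g_k$ is the running sum of the $z_t$ in phase $k$. The phase *closes* after the first round in which the standard deviation of $f_k$ under $\mu_k$ is at least $1/200$.

**Lemma 3.** *On any sequence of at most $T$ vectors, the rule uses at most $M$ phases. Moreover, there are weights $a_k\in[1,2]$ such that*

$$
\sum_ka_k(\lambda-w_k)\cdot g_k\le WM/2\qquad\text{for all }\lambda\in\Lambda .
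$$

The lemma is deterministic, and the weights can be found by linear programming. The following subroutine turns them into actual play.

> **Algorithm 1: $\mathrm{PR}(n,q,\Lambda)$**
>
> **Input:** an even length $n$, a target cost rate $q\in[-1,2]^d$, and a box $\Lambda$.
>
> **Learning stage ($n/2$ rounds):** Run the pricing rule with $z_t=Z_t-q$. In phase $k$, follow a fresh copy of $\mathcal L(w_k,n)$. Store the policies played.
>
> **Weights:** Give each learning round the weight $a_k$ of its phase. Rescale by a common factor to obtain weights $\alpha_t$ with sum $n$.
>
> **Replay stage ($n/2$ rounds):** In each round, independently play the stored policy $\pi_t$ with probability $(\alpha_t-1)/(n/2)$.

The common factor lies in $[1,2]$. Hence $\alpha_t\in[1,4]$, and the replay probabilities are nonnegative and sum to one. Write $w(t)$ for the price in round $t$. Sums weighted by $\alpha_t$ always range over the learning rounds. By Lemma 3,

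$$
\sum_t\alpha_t(\lambda-w(t))\cdot(Z_t-q)\le WM\qquad\text{for all }\lambda\in\Lambda.\tag{3}
$$

### 4.3 APR Algorithm

APR first locates the dual price roughly, using difference quotients of $v$. It then calls PR on epochs of decreasing length, and adjusts the target to correct past spending. Let $e_i$ be the $i$-th unit vector.

> **Algorithm 2: APR**
>
> **Pilot:** Let $n_0$ be the least even integer that is at least $(4\ell L^2)^{1/(1-\beta)}$. For each $q\in\{\rho\}\cup\{\rho\pm e_i/L:i\le d\}$, run $\mathrm{PR}(n_0,q,\Lambda_0)$ a total of $\lceil L^2\rceil$ times. Let $\hat v(q)$ be the largest value, over these runs, of
> $$\min_{\lambda\in\Lambda_0}\frac1{n_0}\sum_t\alpha_t[Y_t-\lambda\cdot(Z_t-q)].$$
>
> **Price box:** Set
> $$\Lambda=\Lambda_0\cap\prod_i\Big[L\big(\hat v(\rho+e_i/L)-\hat v(\rho)\big)-\tfrac2L,\ \ L\big(\hat v(\rho)-\hat v(\rho-e_i/L)\big)+\tfrac2L\Big].$$
> If this box has empty interior, set $\Lambda=\Lambda_0$.
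>
> **Epochs $j=1,2,\dots$:** Let $\tau_j$ be the remaining time, and let $D_j$ be the total cost so far minus $(T-\tau_j)\rho$. If $\tau_j<12\ell^2$, idle until the end. Otherwise run $\mathrm{PR}(n_j,q_j,\Lambda)$ with
> $$n_j=2\lfloor\tau_j/4\rfloor,\qquad b_j=\ell\sqrt{\tau_j},\qquad q_j=\rho-\operatorname{clip}(D_j,b_j)/n_j,$$
> where $\operatorname{clip}(\cdot,b)$ projects each coordinate onto $[-b,b]$.
>
> **Safety rule:** As soon as some resource has less than one unit left, idle until the end.

The safety rule makes APR feasible. For the finitely many $T$ with $L\le1$, or with a pilot longer than $T$, the algorithm may simply idle.

To store a policy, it suffices to store the state of the learner. The remaining computation consists of small linear programs and moments of log-concave measures in dimension $d+1$. These moments can be approximated well enough in polynomial time (Appendix C).

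### 4.4 Regret of APR

**Theorem 2.** *Fix any instance, any learner satisfying Assumption 1, any $\rho\in(0,1]^d$, and any neighborhood $\mathcal N$ of $\Lambda^*$.*

*1) (Non-boundary cases) If $\rho$ is non-boundary, which holds for almost every $\rho$, then*

$$
R_{\rm APR}(T,B)=O\big(R_{\mathcal L}(T)\log^3T\big)+\tilde O(1).
$$

*2) (All cases) For every $\rho$,*

$$
R_{\rm APR}(T,B)=O\big(R_{\mathcal L}(T)\log^3T\big)+\tilde O\big(1+P(T)\big).
$$

*If costs are noisy, $P(T)$ may be replaced by the oracle's shortfall $G(T)$. All of these bounds also hold for the larger quantity $Tv(\rho)-U_{\rm APR}(T,B)$.*

APR does not know $R_{\mathcal L}$, $P$ or $\mathcal N$, nor whether $\rho$ is a boundary case. The theorem is consistent with the $\sqrt T$ lower bounds of [15], which use pairs of instances that approach each other as $T$ grows.

***Sketch of Proof:*** For epoch $j$, define its suboptimality and its planned excess cost by

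$$
\Gamma_j=\sum_t\alpha_t\Delta_{\lambda^*}(\pi_t),\qquad Q_j=\sum_t\alpha_t(Z_t-q_j).\tag{4}
$$

**Step 1: Partition the regret.** The noise of each epoch is cancelled by the target of the next. Up to polylogarithmic terms, the regret therefore comes from two sources: the $\Gamma_j$, and the part of each $Q_j$ that is too large for the next epoch to correct.

**Step 2: Bound each part.** Let $S_j$ be the total regret of the learner's copies in epoch $j$. From (2) and (3), we obtain

$$
\Gamma_j+(\lambda-\lambda^*)\cdot Q_j\le4S_j+\tilde O(1+P(T))\qquad\text{for all }\lambda\in\Lambda.
$$

The choice $\lambda=\lambda^*$ bounds $\Gamma_j$, and nearby choices bound $Q_j$. See Appendix D.

**Key Insights from APR:** After the pilot, APR itself never uses the observed rewards. Their noise would hide all differences below $\sqrt T$. The learner accounts for the reward, while APR only balances costs. The error from cost noise is then proportional to the error in the price, and this product is what $P(T)$ controls.

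## 5 Bandits with Continuous Contexts

By Theorem 2, a learner with regret $\tilde O(T^a)$ uniformly over prices near $\lambda^*$ gives constrained regret $\tilde O(T^a)$ in non-boundary cases, for any $a\ge0$. We work out one case with $a=0$.

Suppose contexts lie in the unit ball of $\mathbb R^p$, and there are $K$ actions besides the idle action $0$. The mean reward and mean costs of each action are linear in the context. Their coefficient vectors are unknown, with a known norm bound. The class $\Pi$ contains all measurable policies.

Let $r_w(x,k)$ be the mean of $Y-w\cdot Z$ for context $x$ and action $k$, with $r_w(x,0)=0$. Let $m_w(x)$ be the difference between the two largest of these values. We impose the conditions used for the unconstrained problem in [3, 4]. For some $C,\eta>0$:

- *Margin.* $\mathbb P\{m_w(X)\le s\}\le Cs$ for all $s>0$ and all $w$ near $\lambda^*$.
- *Diversity.* At price $\lambda^*$, each action $k\ge1$ either is worse than the best action by at least $\eta$ at every context, or satisfies $\mathbb E[XX^\top\mathbb 1(X\in\mathcal X_k)]\succeq\eta I$. Here $\mathcal X_k$ is the set of contexts where $k$ beats every other action by at least $\eta$.

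**Corollary 1.** *Under these conditions, if $\rho$ is non-boundary, then APR with LinUCB has regret $\tilde O(1)$.*

## 6 Bandits with Finitely Many Policies

Following [28], call a learner *uniform-PAC* if the following holds for some known $F\ge1$ with $F=\tilde O(1)$. For each $w$ and $n\le T$, with probability at least $1-T^{-2}$,

$$
\#\{t\le n:\Delta_w(\pi_t)>\epsilon(1+\|w\|_1)\}\le F/\epsilon^2\qquad\text{for all }\epsilon\ge1/T.\tag{5}
$$

**Corollary 2.** *If $\Pi$ is finite, the learner is uniform-PAC, and $\rho$ is non-boundary, then APR has regret $\tilde O(1)$.*

In tabular episodic MDPs with a random initial state, the UBEV algorithm plays deterministic Markov policies. After an affine rescaling of rewards, it satisfies (5) [28, Theorem 4]. The factor $F$ is polynomial in $\log T$, the episode length, and the numbers of states and actions. Restricting to deterministic Markov policies does not change $h$, so it does not change the benchmark $Tv(\rho)$.

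Hence tabular MDPs with an idle action and hard cumulative budgets admit polylogarithmic regret at almost every budget. Episodes of length one give the model of [1], extended to several budgets and unknown random costs. The optimal solution of the linear program need not be unique.

## 7 Conclusion

We have shown that, at almost every budget, hard constraints add only polylogarithmic overhead to unconstrained learning near the optimal price. At the other budgets, with noisy costs, the additional loss matches the oracle's own shortfall up to logarithms.

Three questions remain open here. First, our logarithmic powers are large and not optimized, so we do not recover the exact order $\log T$ of [1]. Second, Theorem 1 concerns the linear programming benchmark, and regret against the oracle may be smaller than $P(T)$ at a boundary. Third, an instance may have both exact ties and a continuum of near-ties at $\lambda^*$, and then both forms of the learning term may be large.

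# Appendices

## A Proof of Lemmas 1 and 2: Upper Bound and Boundary Cases

By definition,

$$
v(\rho)-u(\pi)=\Delta_{\lambda^*}(\pi)+\lambda^*\cdot(\rho-c(\pi)).
$$

Summing over rounds and taking expectations gives (1). For a feasible algorithm and $n=T$, both terms on the right of (1) are nonnegative. This proves Lemma 1.

The definitions also give an identity that we use below:

$$
\Delta_{\lambda^*}(\pi)=\Delta_w(\pi)-\gamma(w)+(w-\lambda^*)\cdot(\rho-c(\pi)).\tag{6}
$$

For Lemma 2, let $\psi(\delta)=v(\rho)+\lambda^*\cdot\delta-v(\rho+\delta)$ for $\|\delta\|_\infty\le\rho_0$. By the definition of $v$,

$$
\psi(\delta)=\sup_{w\ge0}\{(\lambda^*-w)\cdot\delta-\gamma(w)\}.
$$

Maximizing over $\delta$ gives (2). The function $\psi$ is convex, vanishes at $0$, and takes values in $[0,2]$. Hence $\omega(s)\le2s/\rho_0$, and $P(T)\le2\sqrt T$. Since $\psi\ge0$, the vector $\lambda^*$ is a supergradient of $v$ at $\rho$.

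Alexandrov's theorem states that a concave function on an open convex set has a second-order Taylor expansion at almost every point [29, Section 6.4]. At such a point, $\lambda^*=\nabla v(\rho)$ and $\omega(s)=O(s^2)$. Finally, $\omega(s)=O(s^2)$ implies that $v$ is differentiable at $\rho$ and that $P(T)=O(1)$. ∎

## B Proof of Theorem 1: Shortfall of the Oracle

Let $G'=G(T)+1$, and fix an integer $1\le n\le T$. Choose a feasible algorithm for horizon $n$ and budget $n\rho$ for which the left side of (1) is at most $G'$. Let $b=n\rho-\sum_{t\le n}Z_t\ge0$ be its unused budget.

For $w\ge0$, put $p=w-\lambda^*$ and

$$
N=\sum_{t\le n}p\cdot(Z_t-c(\pi_t)).
$$

By (6), $\Delta_w\ge0$, and $w\cdot b\ge0$,

$$
N=-p\cdot b+\sum_tp\cdot(\rho-c(\pi_t))\le\lambda^*\cdot b+\sum_t\Delta_{\lambda^*}(\pi_t)+n\gamma(w).
$$

The right side is nonnegative, and $\mathbb EN=0$. Thus (1) gives

$$
\tfrac12\mathbb E|N|=\mathbb EN^+\le G'+n\gamma(w).\tag{7}
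$$

Set $c_0=\min\{\rho_0,\frac12(\eta/(2d))^{3/2}\}$. Suppose first that $G'\le\eta n/2$. By (1), the expected number of rounds with $\Delta_{\lambda^*}(\pi_t)>\eta$ is at most $n/2$. Since costs are noisy,

$$
\mathbb EN^2\ge\eta\|p\|_2^2\,n/2\ge\eta\|p\|_1^2\,n/(2d).
$$

Each martingale increment has conditional range at most $\|p\|_1$. Integrating the Azuma–Hoeffding bound gives $\mathbb EN^4\le n^2\|p\|_1^4$. For $p\ne0$, Hölder's inequality then gives

$$
\mathbb E|N|\ge\frac{(\mathbb EN^2)^{3/2}}{(\mathbb EN^4)^{1/2}}\ge2c_0\|p\|_1\sqrt n .
$$

Combining this with (7) and (2) yields $n\,\omega(c_0/\sqrt n)\le G'$. If instead $G'>\eta n/2$, then $n\,\omega(c_0/\sqrt n)\le2n\le4G'/\eta$.

Now take a real $n\in[1,T]$, and let $n'=\lfloor c_0^2n/\rho_0^2\rfloor\le T$. If $n'=0$, then $n\,\omega(\rho_0/\sqrt n)\le2\rho_0^2/c_0^2$. Otherwise, since $\omega$ is nondecreasing,

$$
n\,\omega(\rho_0/\sqrt n)\le\frac{2\rho_0^2}{c_0^2}\,n'\omega(c_0/\sqrt{n'})=O(G').\qquad∎
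$$

## C Proof of Lemma 3: The Pricing Rule

We use the following facts [26, Lemmas 5.5 and 5.7]. A real log-concave random variable $V$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\mathbb P\{|V|>t\}\le e^{1-t}$.

The first fact gives $\mathbb E|V|\ge1/4$, so $\mathbb EV^+\ge1/8$. The second gives $\mathbb E|V|^i\le e\cdot i!$. Hence, for $0\le\sigma\le1/100$,

$$
\mathbb E[V^2e^{\sigma|V|}]\le\frac{2e}{(1-\sigma)^3}\le6 .
$$

**Step 1: Progress in one phase.** The measure $\mu_k$ is log-concave and $f_k$ is linear. Thus $f_k$ is a log-concave random variable under $\mu_k$, or is identically zero. Its mean is zero by the choice of $w_k$.

One round changes $f_k$ pointwise by at most $2W/(400W)=1/200$. Therefore its final standard deviation $\sigma_k$ is at most $1/100$. It is at least $1/200$ if the phase closes.

For every real $x$,

$$
e^{-\phi(x)}\le1-x-x^++2x^2+\tfrac12x^2e^{|x|}.
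$$

It follows that

$$
\mathbb E_{\mu_k}e^{-\phi(f_k)}\le1-\sigma_k/8+5\sigma_k^2\le1-\tfrac3{40}\sigma_k .
$$

This is at most $1$ for every phase, and at most $e^{-1/3000}$ for a closed phase.

Let $\Phi=\sum_k\phi(f_k)$, including any unfinished last phase, and let $k_0$ be the number of closed phases. The normalizing constants of the $\mu_k$ telescope, so

$$
\frac1{\operatorname{vol}\mathcal K}\int_{\mathcal K}e^{-\Phi}\le e^{-k_0/3000}.\tag{8}
$$

**Step 2: A pointwise bound.** The function $\Phi$ is convex, and $|\Phi|\le T/100$ on $\mathcal K$. Fix $p\in\mathcal K$. The subset $(1-1/T)p+\mathcal K/T$ has relative volume $T^{-(d+1)}$, and $\Phi\le\Phi(p)+1$ on it. With $H=1+(d+1)L$, inequality (8) gives

$$
\Phi(p)\ge k_0/3000-H\qquad\text{for all }p\in\mathcal K .
$$

**Step 3: Two choices of $p$.** At $p=0$ we have $\Phi(p)=0$. Hence $k_0\le3000H$, and there are at most $M$ phases.

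At $p=(\lambda,1)$, positive homogeneity of $\phi$ gives

$$
\max_{a:\ 1\le a_k\le2}\ \sum_ka_k(w_k-\lambda)\cdot g_k=400W\,\Phi(\lambda,1)\ge-400WH\ge-WM/2 .
$$

The sum is linear in $a$ and affine in $\lambda$, and both range over compact convex sets. By the minimax theorem, a single choice of $a$ works for all $\lambda\in\Lambda$. ∎

*Computation.* Exact moments are not needed. Suppose the centroid is estimated to within $1/32$ of the standard deviation in every direction, and the covariance to within a factor of two. Then $|\mathbb Ef_k|\le\sigma_k/32$ and $\mathbb E\phi(f_k)\ge\sigma_k/16$, so the proof holds with other absolute constants. Log-concave sampling [26] provides such estimates in polynomial time, with failure probability at most $T^{-3}$.

## D Proof of Theorem 2: Regret of APR

We analyze the *virtual run*, which ignores the safety rule. It agrees with the real run until that rule applies. In a replay round, we let $\pi_t$ denote the mixture being played, and extend $u$, $c$ and $\Delta_w$ linearly to mixtures. With this convention, the sum of $\Delta_{\lambda^*}(\pi_t)$ over all rounds of epoch $j$ is exactly $\Gamma_j$.

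Let $T_0=\tilde O(1)$ be the length of the pilot. We take $T$ large enough that $T_0+1\le\rho_0T$, that $L\ge4/\rho_0$, and that every positive coordinate of $\lambda^*$ is at least $1/L$.

### D.1 Preliminaries

**Noise.** Let $\xi_t=Z_t-c(\pi_t)$. Let $\mathcal E_1$ be the event that, for every interval $I$ of rounds,

$$
\Big\|\sum_{t\in I}\xi_t\Big\|_\infty\le L\sqrt{|I|}\qquad\text{and}\qquad\Big|\sum_{t\in I}(Y_t-u(\pi_t))\Big|\le L\sqrt{|I|}.
$$

By the Azuma–Hoeffding inequality, $\mathbb P(\mathcal E_1^c)\le2(d+1)T^2e^{-2L^2}=o(1/T)$.

**Copies of the learner.** Each copy starts afresh, with a price determined by the past. Continue it on fictitious rounds until its horizon. Given the past, it then has the law of a stand-alone run. Its sums of $\Delta_w$ and of $\Delta_{\lambda^*}$ can only grow under this continuation. So the expectation bounds of Section 4.1 apply conditionally to each interrupted copy. Each call of PR has at most $M$ copies.

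**Lemma 4.** *Let $\mathcal E_2$ be the event that $|\hat v(q)-v(q)|\le1/(2L^2)$ for all pilot targets $q$. Then $\mathbb P(\mathcal E_2^c)=o(1/T)$. For large $T$, on $\mathcal E_2$,*

$$
\{\lambda\ge0:\|\lambda-\lambda^*\|_\infty\le1/L\}\subseteq\Lambda\subseteq\mathcal N .\tag{9}
$$

*Proof.* Consider one pilot run with target $q$. Let $\tilde v$ be its estimate, and let $S$ be the sum of $\Delta_{w(t)}(\pi_t)$ over its learning rounds.

Take any prices $\lambda_t\in\Lambda_0$ that are constant on phases. In the sum $\sum_t\alpha_t[Y_t-\lambda_t\cdot(Z_t-q)]$, replace $(Y_t,Z_t)$ by $(u(\pi_t),c(\pi_t))$. On $\mathcal E_1$, Cauchy–Schwarz over phases shows that the sum changes by at most $\zeta=8WL\sqrt{Mn_0}$.

A dual minimizer for $q$ has $\ell_1$ norm at most $2/\rho_0$, so it lies in $\Lambda_0$. Using it gives

$$
n_0\tilde v\le n_0v(q)+\zeta.
$$

Using (3), the prices $w(t)$, and $h(w)+w\cdot q\ge v(q)$ gives

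$$
n_0\tilde v\ge n_0v(q)-4S-\zeta-WM .
$$

By Assumption 1 and Markov's inequality, $S\le4AWMn_0^\beta$ with conditional probability at least $1/2$ in each run. So this holds in some run for target $q$, except with probability at most $2^{-L^2}$. In that case, on $\mathcal E_1$,

$$
|\hat v(q)-v(q)|\le25AWML\,n_0^{\beta-1}\le2\ell n_0^{\beta-1}\le1/(2L^2).
$$

A union bound over the targets proves the first claim.

Since $\lambda^*$ is a supergradient of $v$ at $\rho$,

$$
L\big(v(\rho+e_i/L)-v(\rho)\big)\le\lambda_i^*\le L\big(v(\rho)-v(\rho-e_i/L)\big).
$$

On $\mathcal E_2$, both quotients are estimated to within $1/L$. This gives the first inclusion in (9). As $T\to\infty$, the quotients converge to the one-sided partial derivatives, which gives the second. ∎

The event $\mathcal E_2$ is determined by the pilot. Let $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

### D.2 Step 1: Partition the Regret

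The epoch lengths are deterministic, and $\tau_j/3\le n_j\le\tau_j/2\le\tau_{j+1}$. Hence the number $J$ of epochs that call PR is $O(\log T)$, and $\tau_{J+1}<12\ell^2$. Also,

$$
\|q_j-\rho\|_\infty\le2\ell/\sqrt{n_j}\le1,\tag{10}
$$

so each target is a valid input to PR.

**Evolution of the budget.** The total cost of epoch $j$ is $n_jq_j+Q_j+\nu_j$, where

$$
\nu_j=\sum_{\text{replay}}\xi_t-\sum_{\text{learning}}(\alpha_t-1)\xi_t .
$$

The weights are constant on each of at most $M$ phases. So on $\mathcal E_1$,

$$
\|\nu_j\|_\infty\le4L\sqrt{Mn_j}\le b_{j+1}/2.
$$

By the choice of $q_j$,

$$
D_{j+1}=D_j-\operatorname{clip}(D_j,b_j)+Q_j+\nu_j .
$$

Consequently, for either sign and in each coordinate,

$$
(\pm D_{j+1}-b_{j+1})^+\le(\pm D_j-b_j)^++(\pm Q_j-b_{j+1}/2)^+ .
$$

Define the vectors $V^\pm=\sum_{j\le J}(\pm Q_j-b_{j+1}/2)^+$. Since $\|D_1\|_\infty\le T_0$, induction gives, on $\mathcal E_1$,

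$$
\pm D_j\le b_j+T_0+V^\pm\qquad\text{for all }j\le J+1.\tag{11}
$$

**Loss from the safety rule.** The rule cannot apply during the pilot. Suppose some remaining budget first falls below one during epoch $j$. Costs are nonnegative, so some coordinate of $D_{j+1}$ exceeds $\rho_0\tau_{j+1}-1$.

Combine this with (11) and with $\ell\sqrt\tau\le\rho_0\tau/2+\ell^2/(2\rho_0)$. On $\mathcal E_1$, we obtain

$$
\tau_{j+1}\le\frac{\ell^2}{\rho_0^2}+\frac2{\rho_0}\big(1+T_0+\|V^+\|_\infty\big).
$$

The real run earns at most $\tau_j\le2\tau_{j+1}$ less than the virtual run.

**Loss of the virtual run.** Apply (1) to the first $T-\tau_{J+1}$ rounds. The expected virtual reward falls short of $Tv(\rho)$ by at most

$$
\tau_{J+1}+(1+1/\rho_0)T_0+\mathbb E\Big[\sum_j\Gamma_j-\lambda^*\cdot D_{J+1}\Big].
$$

By (11) and $b_{J+1}\le4\ell^2$, we have $-\lambda^*\cdot D_{J+1}\le\lambda^*\cdot V^-+\tilde O(1)$ on $\mathcal E_1$.

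On every sample path, $\sum_j\Gamma_j$, $|\lambda^*\cdot D_{J+1}|$ and the loss from the safety rule are all $O(T)$. So $\mathcal E^c$ contributes $o(1)$ in expectation. Altogether,

$$
Tv(\rho)-U_{\rm APR}(T,B)\le\tilde O(1)+\mathbb E\Big[\mathbb 1_{\mathcal E}\Big(\sum_j\Gamma_j+\lambda^*\cdot V^-+\frac4{\rho_0}\|V^+\|_\infty\Big)\Big].\tag{12}
$$

### D.3 Step 2: Bound Each Part of the Regret

Let $S_j$ be the sum of $\Delta_{w(t)}(\pi_t)$ over the learning rounds of epoch $j$. Put

$$
x=3\ell/\rho_0,\qquad C_T=WM+4Mx^2(P(T)+W)=\tilde O(1+P(T)).
$$

**Lemma 5.** *On $\mathcal E$, for every epoch $j$ and every $\lambda\in\Lambda$,*

$$
\Gamma_j+(\lambda-\lambda^*)\cdot Q_j\le4S_j+C_T .
$$

*Proof.* Apply (6) with $w=w(t)$, and substitute

$$
\rho-c(\pi_t)=-(Z_t-q_j)+\xi_t+(\rho-q_j).
$$

Multiply by $\alpha_t$, sum over the learning rounds, and add $(\lambda-\lambda^*)\cdot Q_j$. This gives

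$$
\begin{aligned}
\Gamma_j+(\lambda-\lambda^*)\cdot Q_j={}&\sum_t\alpha_t\Delta_{w(t)}(\pi_t)+\sum_t\alpha_t(\lambda-w(t))\cdot(Z_t-q_j)\\
&+\sum_t\alpha_t\big[(w(t)-\lambda^*)\cdot(\xi_t+\rho-q_j)-\gamma(w(t))\big].
\end{aligned}
$$

The first sum is at most $4S_j$. The second is at most $WM$ by (3).

For the third sum, consider a phase with length $m\le n_j$ and price $w$. By $\mathcal E_1$ and (10), the sum of $\xi_t+\rho-q_j$ over the phase has sup norm at most

$$
L\sqrt m+2\ell m/\sqrt{n_j}\le x\rho_0\sqrt m .
$$

So the unweighted contribution of the phase is at most

$$
x\rho_0\sqrt m\,\|w-\lambda^*\|_1-m\gamma(w).
$$

If $m<x^2$, this is at most $x^2W$. If $m\ge x^2$, let $n'=m/x^2\in[1,T]$. By (2), the contribution is then at most

$$
x^2n'\omega(\rho_0/\sqrt{n'})\le x^2P(T).
$$

There are at most $M$ phases, and each has weight at most $4$. ∎

Recall that $\Gamma_j\ge0$. By (9), we may apply Lemma 5 with $\lambda=\lambda^*$, with $\lambda=\lambda^*+e_i/L$, and, if $\lambda_i^*>0$, with $\lambda=\lambda^*-e_i/L$. On $\mathcal E$, this gives

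$$
\Gamma_j\le4S_j+C_T,\tag{13}
$$

$$
Q_{j,i}\le L(4S_j+C_T)\ \text{ for all }i,\qquad -Q_{j,i}\le L(4S_j+C_T)\ \text{ if }\lambda_i^*>0 .
$$

Moreover, $b_{j+1}/2\ge\ell\sqrt{n_j}/2=8AWML\sqrt{n_j}$. Using $\|\lambda^*\|_1\le1/\rho_0$, we obtain

$$
\lambda^*\cdot V^-+\frac4{\rho_0}\|V^+\|_\infty\le\frac{5L}{\rho_0}\sum_j\Big[C_T+4\big(S_j-2AWM\sqrt{n_j}\big)^+\Big].\tag{14}
$$

On $\mathcal E_2$, every price used in the epochs lies in $\mathcal N$. We now bound the right side of (12) in two ways.

**Bound through $R^{\rm(m)}$.** By Section D.1, $\mathbb E[\mathbb 1_{\mathcal E_2}S_j]\le MR^{\rm(m)}(T)$. Substituting (13) and (14) into (12) gives

$$
Tv(\rho)-U_{\rm APR}(T,B)\le O\big(JLM\,R^{\rm(m)}(T)\big)+\tilde O(1+P(T)).
$$

**Bound through $R^{\rm(g)}$.** Since $\alpha_t\le4$, definition (4) directly gives $\mathbb E[\mathbb 1_{\mathcal E_2}\Gamma_j]\le4MR^{\rm(g)}(T)$.

Let $S_{j,k}$ be the part of $S_j$ from phase $k$. Since $1+\|w_k\|_1\le2W$,

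$$
\big(S_j-2AWM\sqrt{n_j}\big)^+\le\sum_k\big(S_{j,k}-A(1+\|w_k\|_1)\sqrt{n_j}\big)^+ .
$$

The expectation of the right side on $\mathcal E_2$ is at most $MR^{\rm(g)}(T)$. Thus (12) and (14) give the same bound with $R^{\rm(g)}$ in place of $R^{\rm(m)}$.

Since $JLM=O(\log^3T)$, the two bounds and Lemma 1 prove Part 2. Lemma 2 then gives Part 1, and Theorem 1 gives the statement about $G(T)$. ∎

## E Proofs of Corollaries 1 and 2

### E.1 Continuous Contexts

For each action $k\ge1$, LinUCB keeps a ridge estimate with design matrix

$$
\Sigma_{k,t}=I+\sum_{t'<t:\,k_{t'}=k}X_{t'}X_{t'}^\top,
$$

where $k_t$ is the action in round $t$. It plays the action with the largest upper confidence bound, using the exact value $0$ for the idle action.

We use two facts from [27, Theorem 2 and Lemma 11]. First, with probability at least $1-T^{-2}$, every estimate of $r_w(x,k)$ up to round $T$ has error at most $\theta\|x\|_{\Sigma_{k,t}^{-1}}$, where $\theta=O((1+\|w\|_1)\sqrt{\log T})$. Second,

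$$
\sum_{t:\,k_t\ne0}\|X_t\|^2_{\Sigma_{k_t,t}^{-1}}=O(\log T).
$$

Let $l_t=\max_kr_w(X_t,k)-r_w(X_t,k_t)$, so that $\mathbb ES_w(n)=\mathbb E\sum_{t\le n}l_t$. On the confidence event, optimism gives $l_t=0$ if $k_t=0$, and $l_t\le2\theta\|X_t\|_{\Sigma_{k_t,t}^{-1}}$ otherwise. Hence

$$
\sum_tl_t^2=O(\theta^2\log T).
$$

By Cauchy–Schwarz, Assumption 1 holds for large $T$ with $\beta=1/2$ and $A=\log^2T$.

Choose $\mathcal N$ so that the margin condition holds on it and $\|w-\lambda^*\|_1\le\eta/4$ for all $w\in\mathcal N$. Fix $w\in\mathcal N$. On the confidence event, the rounds with $l_t\ge\eta/2$ number $O(\log^2T)$, and their total loss is $O(\log^2T)$. They include every round in which an action of the first kind in the diversity condition is played. They also include every round with $X_t\in\mathcal X_k$ and $k_t\ne k$.

For actions of the second kind, apply Hoeffding's inequality entrywise. With probability at least $1-T^{-2}$, for all $t$ between a large multiple of $\log T$ and $T$,

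$$
\sum_{t'<t}X_{t'}X_{t'}^\top\mathbb 1(X_{t'}\in\mathcal X_k)\succeq(\eta t/2)I .
$$

Therefore $\Sigma_{k,t}\succeq(\eta t/4)I$ for all $t\ge t_0$, where $t_0=O(\log^2T)$.

For $t\ge t_0$, a round with $0<l_t<\eta/2$ thus satisfies

$$
m_w(X_t)\le l_t\le s_t:=4\theta/\sqrt{\eta t}.
$$

By the margin condition, these rounds contribute at most $C\sum_{t\le T}s_t^2=O(\log^2T)$ in expectation. The first $t_0$ rounds and the failure events also contribute $O(\log^2T)$. So $R^{\rm(m)}(T)=O(\log^2T)$, and Theorem 2 applies. ∎

### E.2 Finitely Many Policies

On the event (5), integrating over $\epsilon$ gives

$$
\frac{S_w(n)}{1+\|w\|_1}\le\frac nT+\int_0^1\min\{n,F/\epsilon^2\}\,d\epsilon\le3\sqrt{Fn}.
$$

So Assumption 1 holds with $\beta=1/2$ and $A=4\sqrt F$. On the same event, the positive part in the definition of $R^{\rm(g)}$ vanishes.

Let $\eta>0$ be a lower bound on the positive values of $\Delta_{\lambda^*}$ over the finite class $\Pi$. Take $\mathcal N=\{w\ge0:\|w-\lambda^*\|_1<\eta/4\}$. We have

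$$
|\Delta_w(\pi)-\Delta_{\lambda^*}(\pi)|\le2\|w-\lambda^*\|_1.
$$

So for $w\in\mathcal N$, every policy with $\Delta_{\lambda^*}(\pi)>0$ has $\Delta_w(\pi)>\eta/2$. By (5), such policies are played $O(F/\eta^2)$ times.

The failure event contributes $O(1)$ in expectation. Hence $R^{\rm(g)}(T)=\tilde O(1)$, and Theorem 2 applies. ∎
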